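\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Relaxed D-Iteration: a random relaxation factor nearly matches Power Iteration for every node order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Round-robin D-Iteration, the push form of Gauss--Seidel, visits the nodes of a graph in a fixed order. We study its use for the stationary vector of a finite Markov chain when each node diffuses a fraction $\omega$ of its fluid, with $\omega$ in a fixed interval $[a,1-a]\subset(0,1)$. Let $T<\infty$ be the number of steps in which lazy Power Iteration halves every error. We prove that, for every chain and every order, one uniformly random $\omega$ halves every residual in $O(T\log^2(2T)/\eta^2)$ rounds with probability at least $1-\eta$. The bound needs no reversibility and does not depend on the number of nodes. It also holds if $T$ is the number of rounds needed by the best $\omega$ of the interval. For a prescribed $\omega$, in contrast, the worst case is of order $T^2$. Drawing the order at random does not remove the slowdown: on some weighted graphs, almost every order needs at least a constant times $T^{9/8}$ rounds.
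\end{abstract}

\section{Introduction}

PageRank \cite{PBMW} scores the nodes of a directed graph by the stationary distribution of a random surfer. On large graphs this distribution is computed iteratively. Power Iteration (PI) updates all nodes at once, while methods of Gauss--Seidel type update them one after another. The D-Iteration (DI) of Hong, Huynh and Mathieu \cite{HHM} belongs to the second family, and its main attraction is that the order of the updates is free.

It is shown in \cite{HHM} that a round-robin pass, in any order, multiplies the error by at most the damping factor $d$, as a step of PI does. This compares two worst cases. On a given graph, the speed of PI is set by the mixing time of the surfer, which can be far below $1/(1-d)$ and still makes sense without damping. Whether a sequential method keeps up with this actual speed is an old difficulty. Undamped Gauss--Seidel can oscillate forever on a chain where PI converges, and its behaviour depends on the order \cite{LK83,MT88,Stewart}.

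We answer the question, up to a squared logarithm, for under-relaxed iterations, in which a node diffuses a fraction $\omega$ of its fluid, with $\omega$ bounded away from $0$ and $1$. Let $T<\infty$ be the mixing time of lazy PI, and count the rounds needed to halve the residual.
\begin{itemize}
\item For every chain and every order, most values of $\omega$ need $O(T\log^2 2T)$ rounds, and all values need $O(T^2)$ (Theorem~\ref{thm:main}). Most values are also within a squared logarithm of the best one in the range.
\item For each prescribed $\omega$, some graphs and orders attain the quadratic bound (Theorem~\ref{thm:flower}).
\item For each prescribed $\omega$, there are weighted graphs on which almost all orders are polynomially slower than lazy PI (Theorem~\ref{thm:shuffle}).
\end{itemize}
A large slowdown is thus a resonance between the order and the relaxation factor. Drawing one number at random avoids it, whereas drawing the whole permutation at random may not.

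Section~\ref{sec:challenge} states the problem and reviews earlier methods. Section~\ref{sec:algo} defines the iteration and proves the upper bounds. Section~\ref{sec:eval} constructs the slow instances, and Section~\ref{sec:concl} lists what remains open.

\section{The ordering challenge}\label{sec:challenge}

\subsection{Definition}

Let $Q$ be an $n\times n$ column-stochastic matrix, $Q_{j,i}$ being the probability of a step from $i$ to $j$. We look for a distribution $x$ with $Qx=x$. For PageRank, with substochastic link matrix $P$, damping $d<1$ and default distribution $Z$,
\begin{equation}\label{eq:google}
Q=dP+Z(\one^{\top}-d\,\one^{\top}P),
\end{equation}
so dangling nodes are completed according to $Z$.

We write $|\cdot|$ for the $L_1$ norm, $e_i$ for the basis vectors and $\log$ for the logarithm in base $2$. For a stochastic matrix $A$, let
\[
\delta(A)=\tfrac12\max_{i,j}|A(e_i-e_j)|,\qquad
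\tau(A)=\min\{t\ge1:\delta(A^t)\le\tfrac12\}.
\]
The coefficient $\delta(A)$ is the $L_1$ operator norm of $A$ on vectors of sum zero. It is submultiplicative, so $\delta(A^t)\le2^{-\lfloor t/\tau(A)\rfloor}$.

\subsection{Power Iteration}

\textbf{Power Iteration} computes $x_{t+1}=Qx_t$ and halves every error in $\tau(Q)$ steps. Its \emph{lazy} version uses $(I+Q)/2$. It also handles periodic chains, and it is never much slower:
\begin{equation}\label{eq:lazy}
\tau\bigl((I+Q)/2\bigr)\le8\tau(Q).
\end{equation}
Indeed, by symmetry and Chebyshev's inequality, $8\tau(Q)$ lazy steps contain at least $2\tau(Q)$ true steps with probability at least $3/4$, and $\delta(Q^{2\tau(Q)})\le1/4$.

\subsection{Gauss--Seidel}

\textbf{Gauss--Seidel} uses each new entry as soon as it is available. For a convergent nonnegative Jacobi matrix, the Stein--Rosenberg theorem \cite{Varga} says that this cannot increase the spectral radius. For a stationary vector the spectral radius is $1$, the speed depends on the rest of the spectrum, and the comparison fails \cite{LK83,Stewart}. Under-relaxation restores convergence on irreducible chains. Qualitative results of Stein--Rosenberg type for singular systems appear in \cite{BNV}, and the choice of an order is studied in \cite{MT88}.

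\subsection{Diffusion methods}

\textbf{OPIC} \cite{APC} and \textbf{DI} \cite{HHM} move a fluid along the links and record how much passes through each node. Partial diffusions are considered in \cite{HMB}. The Red Light Green Light method \cite{ABL} uses a signed fluid of total mass zero, which gives exponential convergence without damping under conditions on the chain and the schedule. Rates for reversible and nearly reversible chains are derived from a Dirichlet energy in \cite{AGL}. The iteration studied below is an under-relaxed round-robin member of this family. Our contribution is its analysis and the random choice of $\omega$.

\subsection{Other variants}

Randomness is usually put in the schedule. Oswald and Zhou \cite{OZ} analyse random reorderings for positive semidefinite systems, and Frommer and Szyld \cite{FS} treat random updates for nonsingular systems. Elboim, Peres and Peretz \cite{EPP} study independent random clocks. Their bounds for nonreversible chains involve gaps of symmetrized chains and the smallest stationary mass. The comparison of systematic and random scans in \cite{GM} concerns a different operation, which sweeps the coordinates of a product space. We know of no earlier near-linear comparison with PI that covers all chains and all fixed orders.

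\section{Relaxed D-Iteration Algorithm}\label{sec:algo}

\subsection{Definition}

Fix an order of the nodes and a factor $\omega\in(0,1)$. The \emph{history} $H$ starts from any distribution $H_0$, and the \emph{fluid} $F$ from $QH_0-H_0$. A \emph{round} visits the nodes in order. At node $i$ it sets $\phi=\omega F(i)$ and performs
\begin{equation}\label{eq:push}
H\leftarrow H+\phi e_i,\qquad F\leftarrow F+\phi(Qe_i-e_i).
\end{equation}
This preserves $F=QH-H$, so $H(i)$ is replaced by $(1-\omega)H(i)+\omega(QH)(i)$. If $Q$ has zero diagonal, this is the classical SOR iteration.

Call a link $i\to j$ \emph{forward} if $i$ precedes $j$, and \emph{backward} otherwise. Write $Q=L+U$, where $L$ holds the forward links. With $t$ counting rounds,
\begin{equation}\label{eq:split}
AH_{t+1}=MH_t,\qquad A=I-\omega L,\qquad M=(1-\omega)I+\omega U.
\end{equation}
We allow any \emph{splitting} $Q=L+U$ with $L,U\ge0$. This covers, for instance, several machines that sweep their own nodes and exchange fluid only between rounds.

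Since $M-A=\omega(Q-I)$, the matrix
\[
S=S(L,\omega)=MA^{-1}
\]
is stochastic and $F_{t+1}=SF_t$. We write $\tau(L,\omega)=\tau(S)$ for the number of rounds that halve every fluid of sum zero. Lazy PI is the case $L=0$, $\omega=\frac12$. The same quantity controls the error.

\begin{lemma}\label{lem:error}
For all $t\ge0$,
\[
\left|\frac{H_{t+1}}{|H_{t+1}|}-x\right|\le\frac{4\,\delta(S^t)}{1-\omega}.
\]
\end{lemma}

\begin{proof}
We have $MH_t=S^tMH_0$ and $Ax=Mx=SMx$. Let $\gamma=|MH_0|/|Mx|\ge|MH_0|$. The vector $MH_0-\gamma Mx$ has sum zero and norm at most $2\gamma$, and
\[
H_{t+1}-\gamma x=A^{-1}S^t(MH_0-\gamma Mx).
\]
The norm of $A^{-1}$ is at most $1/(1-\omega)$, so $|H_{t+1}/\gamma-x|\le2\delta(S^t)/(1-\omega)$. Normalizing at most doubles this error. \qed
\end{proof}

\subsection{Convergence}

Fix $0<a<\frac12$ and let $\Omega=[a,1-a]$. From now on, the positive constants $c$, $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $a$. Their values may change from line to line.

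\begin{theorem}\label{thm:main}
Let $Q=L+U$ be any splitting of a stochastic matrix, and suppose that
\[
T=\min\Bigl\{\tau(0,\tfrac12),\ \min_{\omega\in\Omega}\tau(L,\omega)\Bigr\}
\]
is finite.
\begin{enumerate}
\item[(i)] Every $\omega\in\Omega$ satisfies $\tau(L,\omega)\le CT^2$.
\item[(ii)] If $\omega$ is uniform in $\Omega$ and $0<\eta<1$, then with probability at least $1-\eta$,
\[
\tau(L,\omega)\le C\,T\,\Bigl(\frac{\log2T}{\eta}\Bigr)^2 .
\]
\end{enumerate}
\end{theorem}

Some comments before the proof:
\begin{itemize}
\item By \eqref{eq:lazy}, both bounds remain true with $\tau(Q)$ in place of $T$.
\item The factor $\omega$ is drawn once and shared by all nodes. The graph and the order are arbitrary, but must not depend on it.
\item Apart from the simple eigenvalue $1$, the eigenvalues of $S$ have modulus at most $2^{-1/\tau(L,\omega)}$. The theorem therefore also bounds the asymptotic convergence factor.
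\end{itemize}

Here is the idea. Put $\kappa=(1-\omega)/\omega$. A particle of fluid needs about $B+\kappa N$ rounds to follow a path with $N$ links, $B$ of them backward. Convergence is slow when paths with the same endpoints have nearly equal durations, or durations close to an arithmetic progression. If PI is fast, the lengths $N$ of these paths are well spread. Two paths of very different lengths have similar durations only for a small set of values of $\kappa$.

Three classical tools turn this into a proof. They are the regeneration method of Athreya--Ney and Nummelin \cite{AN,Num}, the averaging over directions in Kaufman's proof of the projection theorem \cite{RK68}, and Hal\'asz's use of sums of level sets of a characteristic function \cite{Hal}.

\subsection{Particles and blocks}

Let $X_0,X_1,\dots$ be a walk of the chain whose steps carry marks $b_1,b_2,\dots$. From $i$, it moves to $j$ with mark $0$ with probability $L_{j,i}$, and with mark $1$ with probability $U_{j,i}$. The law of this marked path does not depend on $\omega$.

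A \emph{particle} follows the path. In each round it tosses a coin. With probability $1-\omega$ it rests until the next round, and otherwise it takes a step. After a step of mark $0$ it tosses again. After a step of mark $1$ it rests. Its transition matrix for one round is $M\sum_{k\ge0}(\omega L)^k=S$.

Let $g_k$ be the number of failed tosses between steps $k-1$ and $k$. These \emph{waits} are independent of each other and of the path, with $\PP(g_k=l)=\omega(1-\omega)^l$ and mean $\kappa$. The \emph{duration} of a sequence of steps is the sum of their marks and waits. Suppose that the first $k$ steps have duration $D$. Then step $k$ occurs in round $D$ or $D+1$, and the next toss occurs in round $D+1$. Hence, given the past up to step $k$,
\begin{equation}\label{eq:restart}
\text{the position after round $t>D$ has law }S^{t-D}e_{X_k}.
\end{equation}
The same holds when $k$ is a stopping time.

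The next fact is of a standard type (see \cite{ALW}).

\begin{lemma}\label{lem:doeblin}
If $S^\circ$ is stochastic and $\tau(S^\circ)=T$, there is a distribution $\nu$ such that $(S^\circ)^te_i\ge\nu/2$ for all $i$ and all $t\ge4T$.
\end{lemma}

\begin{proof}
Let $E=(S^\circ)^{2T}$, let $\pi$ be stationary for $S^\circ$, and put $R_{j,k}=\min(E_{j,k},\pi_j)$. As $\delta(E)\le1/4$, each column of $R$ has sum at least $3/4$. Therefore
\[
(E^2)_{j,i}\ge\sum_kR_{j,k}R_{k,i}=(R\pi)_j-\sum_kR_{j,k}(\pi_k-R_{k,i})\ge(R\pi)_j-\pi_j/4 .
\]
The last expression does not depend on $i$, and its sum over $j$ is at least $1/2$. Let $\nu$ be its normalized positive part. For $t>4T$, multiply on the right by $(S^\circ)^{t-4T}$. \qed
\end{proof}

Let $S^\circ=S(L^\circ,\omega^\circ)$ attain the minimum that defines $T$, with $L^\circ=0$ or $L^\circ=L$, and let $\nu$ be given by Lemma~\ref{lem:doeblin}. A \emph{reference particle} follows the same path with its own independent waits, of mean $\kappa^\circ=(1-\omega^\circ)/\omega^\circ$. It uses the marks $b_k$ if $L^\circ=L$, and treats every mark as $1$ if $L^\circ=0$. Its transition matrix is $S^\circ$.

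We use it to cut the path into consecutive \emph{blocks}. Let $T_1=C_0T$, where $C_0\ge4$ is a large integer constant. To form a block starting at $i$:
\begin{itemize}
\item draw $\Lambda$ uniformly in $\{T_1+1,\dots,2T_1\}$;
\item run a new reference particle for $\Lambda$ rounds, and let the block consist of the $N$ steps that it takes;
\item if it ends at $j$, declare that the block \emph{regenerates} with probability $\nu_j/\bigl(2((S^\circ)^\Lambda)_{j,i}\bigr)$.
\end{itemize}
Block ends are randomized stopping times of the marked path, so a block depends on the past only through its first node. Moreover,
\begin{equation}\label{eq:regen}
\PP(\text{the block regenerates and ends at }j\mid i,\Lambda)=\nu_j/2 .
\end{equation}

Let $B$ be the sum of the marks in the block, and $B^\circ$ the sum as seen by the reference particle, so that $B^\circ=B$ or $B^\circ=N$. Call the block \emph{regular} if
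\begin{equation}\label{eq:regular}
c_1T\le N\le C_1T\quad\text{and}\quad|\Lambda-B^\circ-\kappa^\circ N|\le C_1\sqrt T .
\end{equation}

\begin{lemma}\label{lem:regular}
For suitable constants $C_0,c_1,C_1$, a block is regular with probability at least $3/4$, whatever its first node.
\end{lemma}

\begin{proof}
Let $G_k$ be the sum of the first $k$ reference waits. Step $N$ occurs by round $\Lambda$ and step $N+1$ does not, so
\[
B^\circ+G_N\le\Lambda\le B^\circ+G_{N+1}.
\]
Let $k_0=\lceil4T_1/\kappa^\circ\rceil$. By Kolmogorov's inequality, with probability at least $3/4$ we have $|G_k-\kappa^\circ k|\le C\sqrt{T_1}$ for all $k\le k_0$, where $C$ does not depend on $C_0$. If $C_0$ is large, this gives $G_{k_0}>2T_1$, hence $N<k_0$, and then $|\Lambda-B^\circ-\kappa^\circ N|\le C\sqrt{T_1}+\kappa^\circ$. Since $B^\circ\le N$ and $\Lambda>T_1$, it also gives $N\ge cT_1$. \qed
\end{proof}

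The construction of the blocks does not involve $\omega$. Now let $g_1,\dots,g_N$ be the waits of the true particle in the block, and $D=B+g_1+\dots+g_N$ its duration. Call the block \emph{good} if it regenerates, is regular, and satisfies
\[
g_1\le1,\qquad g_2+\dots+g_N\le2\kappa N .
\]
By \eqref{eq:regen}, Lemma~\ref{lem:regular} and Markov's inequality, a block is good with probability at least $\frac14\cdot a\cdot\frac12$. The reference particle takes at most $1/\kappa^\circ$ steps per round on average, so $\E N\le CT$. We can thus fix an integer $W\asymp T$ such that
\begin{equation}\label{eq:W}
D\le W\text{ for good blocks},\qquad\E D\le W/16\text{ from every first node}.
\end{equation}

\subsection{Collisions}

For $i,j$ in the support of $\nu$, define
\[
f_{ij}(r)=\PP(\text{good},\ D=r\mid\text{the block starts at $i$ and regenerates at $j$})
\]
and
\[
\Gamma(\omega)=\sum_{i,j}\nu_i\nu_j\sum_rf_{ij}(r)^2 .
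\]
This measures how often two blocks with the same endpoints have the same duration.

\begin{lemma}\label{lem:collision}
We have $\Gamma(\omega)\le C/\sqrt T$ for all $\omega\in\Omega$, and
\[
\int_\Omega\Gamma(\omega)\,d\omega\le\frac{C\log2T}{T}.
\]
\end{lemma}

\begin{proof}
Fix $i,j$, and take two independent blocks conditioned to start at $i$ and regenerate at $j$. Primes refer to the second one. The law of the data $(\Lambda,N,B,B^\circ)$ does not depend on $\omega$. By \eqref{eq:regen}, $\Lambda$ and $\Lambda'$ are still independent and uniform. The sum $\sum_rf_{ij}(r)^2$ is at most the probability that both blocks are regular and $D=D'$.

Condition on regular data for both blocks, and put
\[
z(\kappa)=B-B'+\kappa(N-N').
\]
The two sums of waits are independent, and each has $\asymp T$ terms. Each has variance at most $CT$. Each also has atoms at most $C/\sqrt T$, because the characteristic function of a wait has modulus at most $e^{-c\theta^2}$ on $[-\pi,\pi]$. If $D=D'$, one of the two sums deviates from its mean by at least $|z(\kappa)|/2$. Apply Chebyshev's inequality to that sum and the atom bound to the other:
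\begin{equation}\label{eq:local}
\PP(D=D'\mid\text{data})\le\frac{C\sqrt T}{T+z(\kappa)^2}.
\end{equation}
This proves the first claim.

Let $y=|\Lambda-\Lambda'|$. The difference between the two values of $B^\circ+\kappa^\circ N$ is either $(1+\kappa^\circ)(N-N')$ or $z(\kappa)+(\kappa^\circ-\kappa)(N-N')$. So \eqref{eq:regular} gives, for all $\omega\in\Omega$,
\[
y\le C_2\bigl(\sqrt T+|N-N'|+|z(\kappa)|\bigr).
\]
We integrate \eqref{eq:local} over $\Omega$, using $|d\omega/d\kappa|\le1$. There are three cases.
\begin{itemize}
\item If $y\le3C_2\sqrt T$, the integral is at most $C/\sqrt T$.
\item If $y>3C_2\sqrt T$ and $|N-N'|\ge y/(3C_2)$, taking $z$ as the variable bounds it by $C/|N-N'|\le C/y$.
\item Otherwise $|z(\kappa)|\ge y/(3C_2)$ throughout $\Omega$, and the integrand is at most $C/y$.
\end{itemize}
In all cases the integral is at most $C/(1+y)$. Finally, $y<T_1$ and $y$ takes each value with probability at most $2/T_1$, so $\E[1/(1+y)]\le C\log(2T)/T$. \qed
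\end{proof}

\subsection{Smoothing}

It remains to show that rare collisions imply fast convergence.

\begin{lemma}\label{lem:smooth}
Let $\omega\in\Omega$ and $K\ge\log2T$. If $\Gamma(\omega)\le K/T$, then $\tau(L,\omega)\le CK^2T$.
\end{lemma}

\begin{proof}
Let $m_{ij}=\sum_rf_{ij}(r)$, and let $\mu_{ij}=f_{ij}/m_{ij}$ be the law of the duration of a good block from $i$ to $j$. Terms with $m_{ij}=0$ are omitted. A block is good with probability at least $a/8$, so $\bar m=\sum\nu_i\nu_jm_{ij}\ge a/4$. With hats denoting Fourier transforms, set
\[
\psi(\theta)=\frac14\sum_{i,j}\nu_i\nu_jm_{ij}\bigl(1-|\hat\mu_{ij}(\theta)|^2\bigr).
\]
Then $\psi(\theta)=\E[1-\cos\theta Y]$, where $Y$ is the difference of two independent samples of $\mu_{ij}$ with probability $\nu_i\nu_jm_{ij}/4$, and $0$ otherwise. We have $|Y|\le W$. Let $v=\E Y^2$.

\smallskip\noindent\emph{Step 1: properties of $\psi$.}
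\begin{enumerate}
\item[(a)] $\sqrt\psi$ is even and subadditive, since $2\psi(\theta)=\E|1-e^{\mathrm i\theta Y}|^2$.
\item[(b)] $\psi(\theta)\le v\theta^2/2\le W^2\theta^2/2$ for all $\theta$, and $\psi(\theta)\ge v\theta^2/4$ for $|\theta|\le1/W$.
\item[(c)] $\psi(\theta)\ge c\theta^2$ on $[-\pi,\pi]$. Indeed, in a good block $g_1$ is a Bernoulli variable of parameter $(1-\omega)/(2-\omega)$, independent of the rest of the duration.
\item[(d)] With $u_0=a/32$, the set $\{\theta\in[-\pi,\pi]:\psi(\theta)\le u_0\}$ has measure at most $CK/W$.
\end{enumerate}
To prove (d), note that on this set
\[
\sum\nu_i\nu_j|\hat f_{ij}|\ge\sum\nu_i\nu_jm_{ij}|\hat\mu_{ij}|^2\ge\bar m/2 ,
\]
so $\sum\nu_i\nu_j|\hat f_{ij}|^2\ge\bar m^2/4$. By Parseval's identity, the integral of this last sum over $[-\pi,\pi]$ is $2\pi\Gamma(\omega)$.

By (b) and (c) we have $v\ge c$, and the set in (d) contains an interval of length $c/\sqrt v$. Hence
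\begin{equation}\label{eq:v}
v\ge cW^2/K^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: $\psi$ has few small minima.}
Cover $[0,\pi]$ by the intervals $I_k=[k/W,(k+1)/W]\cap[0,\pi]$, $k\ge0$. Let $\psi_k$ be the minimum of $\psi$ on $I_k$, attained at $\theta_k$. We claim that for a small enough constant $u_1\le u_0/4$,
\begin{equation}\label{eq:peaks}
\#\{k\ge1:\psi_k\le u\}\le CK\sqrt u\qquad(0<u\le u_1).
\end{equation}
Among these indices keep those of the more frequent parity, and let $\xi_1<\dots<\xi_r$ be their minimizers. These points are at least $1/W$ apart, $\xi_1\ge1/W$, and $\xi_r\le C\sqrt u$ by (c). Put $h=\lfloor\sqrt{u_1/u}\rfloor$. The $hr$ points
\[
l\xi_r+\xi_p\qquad(0\le l<h,\ 1\le p\le r)
\]
are also at least $1/W$ apart, and they lie in $(0,C\sqrt{u_1}]\subset(0,2]$. By (a), $\psi\le h^2u\le u_1$ at each of them. By (a) and (b), $\psi\le4u_1\le u_0$ within distance $\sqrt{u_1}/W$ of each. These neighbourhoods are disjoint, so (d) gives $hr\le CK$. This proves \eqref{eq:peaks}.

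\smallskip\noindent\emph{Step 3: a Fourier estimate.}
For integers $J\ge1$ and $0\le s\le W$, let
\[
\mathcal I=\int_{-\pi}^{\pi}|1-e^{\mathrm is\theta}|^2e^{-J\psi(\theta)}\,d\theta .
\]
The integrand is even. By (b), the interval $I_0$ contributes at most $Cs^2(Jv)^{-3/2}$. The intervals with $\psi_k>u_1$ contribute at most $Ce^{-Ju_1}$ in total.

On any other $I_k$ we have $\psi(\theta)\ge\psi_k$, and hence, by (a) and (b),
\[
4\psi(\theta)\ge\psi(\theta-\theta_k)\ge v(\theta-\theta_k)^2/4 .
\]
Averaging these two lower bounds shows that $I_k$ contributes at most $Ce^{-J\psi_k/2}/\sqrt{Jv}$. By \eqref{eq:peaks}, the sum of $e^{-J\psi_k/2}$ over these $k$ is at most
\[
\int_0^\infty\frac J2e^{-Ju/2}\,CK\sqrt u\,du\le\frac{CK}{\sqrt J}.
\]
Together with \eqref{eq:v}, this gives
\begin{equation}\label{eq:fourier}
\sqrt{Jv}\;\mathcal I\le C\Bigl(\frac{K^2}{J}+\frac K{\sqrt J}+W\sqrt J\,e^{-Ju_1}\Bigr).
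\end{equation}
Take $J=\lceil C_*K^2\rceil$. Since $W\le C2^K$, the right side tends to $0$ as $C_*\to\infty$, uniformly in $K\ge1$. For large $C_*$, \eqref{eq:v} also gives $W+1\le\sqrt{Jv}$.

\smallskip\noindent\emph{Step 4: a delay is forgotten.}
Start the particle at any node $w$, and group its first $2J$ blocks into $J$ consecutive pairs. Call a pair \emph{useful} if its first block regenerates and its second block is good. Given the past, a pair is useful with a second block from $i$ to $j$ with probability $\nu_i\nu_jm_{ij}/4$.

Condition on the endpoints of all these blocks, on which of them regenerate or are good, and on all durations except those of the second blocks of useful pairs. The remaining durations are independent, with laws $\mu_{ij}$. Let $f$ be the conditional law of the total duration $\Sigma$. Averaging over the conditioning, one pair at a time, gives
\[
\E|\hat f(\theta)|^2=(1-\psi(\theta))^J\le e^{-J\psi(\theta)},\qquad\E\operatorname{Var}(f)=Jv/2 .
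\]
Use Cauchy--Schwarz and Parseval on the integers within $4\sqrt{Jv}+s$ of the mean of $f$, and Chebyshev's inequality elsewhere. This yields
\[
\E\sum_r|f(r)-f(r+s)|\le\Bigl(\frac{10\sqrt{Jv}\;\mathcal I}{2\pi}\Bigr)^{1/2}+\frac1{16}\le\frac18
\]
for a large enough constant $C_*$, by \eqref{eq:fourier}.

Let $t\ge2JW$. Then $\PP(\Sigma\ge t)\le1/16$ by \eqref{eq:W}. The last endpoint $w'$ is fixed by the conditioning. By \eqref{eq:restart}, both $S^te_w$ and $S^{t+s}e_w$ dominate the vector
\[
\E\sum_{0\le r<t}\min\{f(r),f(r+s)\}\,S^{t-r}e_{w'},
\]
whose mass is at least $1-\frac1{16}-\frac1{16}$. Therefore
\begin{equation}\label{eq:shift}
\tfrac12|S^te_w-S^{t+s}e_w|\le\tfrac18\qquad(t\ge2JW,\ 0\le s\le W).
\end{equation}

\smallskip\noindent\emph{Step 5: the starting node is forgotten.}
Start two particles at arbitrary nodes. By \eqref{eq:regen}, their first blocks can be coupled so that, with probability $1/2$, both regenerate at the same node. By \eqref{eq:W}, with probability at least $3/8$ this happens and both durations are at most $W$. On that event, \eqref{eq:restart} and \eqref{eq:shift} show that their conditional laws after $(2J+1)W$ rounds are within $1/8$ in total variation. Thus
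\[
\delta\bigl(S^{(2J+1)W}\bigr)\le1-\tfrac38\cdot\tfrac78<\tfrac1{\sqrt2},
\]
and $\tau(L,\omega)\le2(2J+1)W\le CK^2T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For (i), Lemma~\ref{lem:collision} allows $K=C\sqrt T$ in Lemma~\ref{lem:smooth}. For (ii), Lemma~\ref{lem:collision} and Markov's inequality allow $K=C\log(2T)/\eta$ with probability at least $1-\eta$. \qed
\end{proof}

\subsection{Implicit teleportation}

The matrix \eqref{eq:google} is dense, but it need not be formed. Store the fluid as $F=F'+\sigma Z$, where $\sigma$ is a scalar. The fluid update in \eqref{eq:push} becomes
\[
F'\leftarrow F'+\phi(dPe_i-e_i),\qquad\sigma\leftarrow\sigma+\phi(1-d|Pe_i|).
\]
A round then takes a number of operations linear in the number of nodes and links, like a step of PI.

\begin{corollary}
Let $Q$ be given by \eqref{eq:google}, fix any order, and draw $\omega$ uniformly in $\Omega$. With probability at least $1-\eta$, for every $H_0$ and every $0<\varepsilon<1$, the normalized history is within $\varepsilon$ of the PageRank vector in $L_1$ after
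\[
O\Bigl(\min\Bigl\{\frac1{1-d},\ \frac{\tau(Q)\log^2(2\tau(Q))}{\eta^2}\Bigr\}\log\frac2\varepsilon\Bigr)\text{ rounds.}
\]
\end{corollary}

\begin{proof}
In one round, a particle steps to $j$ and then rests with probability at least $\omega(1-d)Z(j)(1-\omega)$. Hence $\delta(S)\le1-a^2(1-d)$ and $\tau(L,\omega)\le C/(1-d)$. Combine this with Theorem~\ref{thm:main}, \eqref{eq:lazy} and Lemma~\ref{lem:error}. \qed
\end{proof}

The second term of the minimum matters when the links make the surfer mix faster than teleportation does. It brings no gain if the link graph has several closed classes.

\section{Worst-case evaluation}\label{sec:eval}

We now show that the polynomial exponents in Theorem~\ref{thm:main} are optimal, and that a random order cannot replace a random factor. Here $Q$ is the undamped walk matrix of a strongly connected graph without loops.

\subsection{Settings}

Each graph has one or two distinguished nodes, called \emph{hubs}. Visits to hubs cut the path of a particle into \emph{tours}. Convergence is slow if all tours last nearly a multiple of a common period $m$.

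\begin{lemma}\label{lem:resonance}
Let $m_0\ge m\ge16$ and $v>0$. Suppose that, given the past, the duration of each tour has variance at most $v$, and a mean that is at least $m_0$ and within $v/m$ of $m\mathbb Z$. Then
\[
\tau(L,\omega)>(k-2)m_0,\qquad\text{where }k=\lfloor m^2/(2560v)\rfloor .
\]
\end{lemma}

\begin{proof}
Assume $k\ge3$, and start at a hub $o$. By Kolmogorov's inequality for martingales, with probability at least $0.9$ the first $k$ partial sums of the durations stay within $m/16$ of the sums of their conditional means. On this event they lie within $m/8$ of $m\mathbb Z$, and the last one exceeds $t+m$, where $t=\lfloor(k-2)m_0\rfloor$.

Let $s+R(s)$ be the first round after round $s$ in which the particle steps into a hub. The law of $R(s)$ is obtained from $S^se_o$ by a kernel that does not depend on $s$. On the event above, $s+R(s)$ is within $m/8+1$ of $m\mathbb Z$ both for $s=t$ and for $s=t+\lfloor m/2\rfloor$. The two corresponding sets of values of $R$ are disjoint. So $S^te_o$ and $S^t(S^{\lfloor m/2\rfloor}e_o)$ are at distance at least $0.8$ in total variation, and $\delta(S^t)>1/2$. \qed
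\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:flower}
Let $\omega_*\in\Omega$. For every large $N$ there are an unweighted graph with $\tau(Q)\le CN$ and an order such that
\[
\tau(L,\omega)\ge cN\min\{N,\ |\omega-\omega_*|^{-2}\}
\]
for all $\omega\in\Omega$ with $|\omega-\omega_*|\le c$.
\end{theorem}

At $\omega=\omega_*$ this matches Theorem~\ref{thm:main}(i). For $N^{-1/2}\le\eta\le c$, a slowdown of $c\eta^{-2}$ has probability at least $\eta$, so the exponent of $\eta$ in Theorem~\ref{thm:main}(ii) is optimal too.

\begin{proof}
Let $\kappa_*=(1-\omega_*)/\omega_*$ and $h=\lfloor N/(4+4\kappa_*)\rfloor$. Take directed cycles of lengths $\ell=N+1,\dots,N+h$, disjoint except for a common hub.

From any node, the walk reaches the hub at a fixed time, at most $2N$. The total length of its next $k$ tours has a unimodal law with atoms at most $C/(h\sqrt k)$. A shift by at most $2N$ changes this law by at most $CN/(h\sqrt k)$ in total variation. For a large constant $k$ this is at most $1/2$, so $\tau(Q)\le2N(k+1)$.

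Put the hub first in the order. If a cycle runs through $w_1,\dots,w_{\ell-1}$, listing these nodes as $w_b,\dots,w_1,w_{b+1},\dots,w_{\ell-1}$ gives it exactly $b$ backward links. Choose $b=\lfloor N/2-\kappa_*(\ell-N)\rfloor$. The duration of this cycle has variance $O(N)$ and mean
\[
b+\kappa\ell=(\kappa+\tfrac12)N+(\kappa-\kappa_*)(\ell-N)+O(1).
\]
The tours are independent and identically distributed, with mean duration $m\asymp N$ and variance at most $v=C(N+(\omega-\omega_*)^2N^2)$. Apply Lemma~\ref{lem:resonance} with $m_0=m$. \qed
\end{proof}

That order was built on purpose. In a uniformly random order every link is backward with probability $1/2$, so one might expect durations to be proportional to lengths. The obstacle is that a triangle has one or two backward links, never one and a half. We arrange a resonance in both cases and none for their average. A similar dependence of mixing on rational approximation was found by Angel, Peres and Wilson \cite{APW} for a card shuffle.

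\begin{theorem}\label{thm:shuffle}
Let $\omega\in\Omega$. For an unbounded sequence of integers $N$ there are weighted graphs such that $\tau(0,\frac12)\le CN^{4/3}$, while a uniformly random order, kept for all rounds, satisfies $\tau(L,\omega)\ge cN^{3/2}$ with probability $1-O(N^{-1/2})$. On that event, $\tau(L,\omega)\ge c\,\tau(0,\frac12)^{9/8}$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $\varphi_1,\varphi_2,\dots$ be the Fibonacci numbers. For a large even $h$, put
\[
(p_1,q_1)=(\varphi_h,\varphi_{h+1}),\qquad(p_2,q_2)=(\varphi_{h+1},\varphi_{h+2}),
\]
so that $p_2q_1-p_1q_2=1$. Let $r_b=p_b/q_b$ for $b=1,2$, and let $r=(r_1+r_2)/2$. Set
\[
q=q_1,\qquad N=q^4,\qquad\bar\kappa=\kappa+\tfrac12,\qquad\gamma=\bar\kappa N(r_2-r_1)\asymp\sqrt N .
\]
Choose $j$ with $\varphi_j\asymp q^{1/3}$, and let $(p,k)=\varphi_{j+1}(p_1,q_1)+\varphi_j(p_2,q_2)$. This is a unimodular image of a coprime pair, so $p$ and $k$ are coprime. Also $k\asymp N^{1/3}$, and d'Ocagne's identity gives
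\begin{equation}\label{eq:dioph}
|kr-p|=\frac{|\varphi_{j+1}q_1-\varphi_jq_2|}{2q_1q_2}=\frac{\varphi_{h+1-j}}{2q_1q_2}\le\frac Ck .
\end{equation}

\smallskip\noindent\emph{The graph.} A \emph{corridor} is a sequence of layers of $N$ nodes each. The walk enters it at a uniform node of the first layer, and moves to a uniform node of each following layer.

There are two hubs. Hub $o_2$ leads into a corridor of $N-1$ layers. Hub $o_1$ leads to the node $w_1$ of a triangle $w_1\to w_2\to w_3\to w_1$. At $w_3$ the walk leaves the triangle with probability $1/\gamma$, and enters a second corridor of $\lfloor rN-3\gamma\rfloor$ layers. From the last layer of either corridor, the walk returns to the hub it came from with probability $1-1/k$, and goes to the other hub otherwise.

A tour from $o_2$ has $N$ steps. The number of steps in a tour from $o_1$ has mean $rN+O(1)$ and variance $O(\gamma^2)=O(N)$.

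\smallskip\noindent\emph{Almost every order is slow.} Generate the order by independent uniform labels. The fraction of backward links between two consecutive layers has mean $1/2$ and variance $O(1/N)$. These fractions are independent when they share no layer, so their sum along a corridor has variance $O(1)$. With probability $1-O(q^{-2})$, this sum is within $q$ of its mean in both corridors. Fix such an order, and let $b\in\{1,2\}$ be the number of backward links of the triangle.

Put $m=\bar\kappa N/q_b\asymp q^3$. A tour from $o_2$ has mean duration $\bar\kappa N+O(q)=q_bm+O(q)$. A tour from $o_1$ has mean duration
\[
\kappa rN+b\gamma+\tfrac12(rN-3\gamma)+O(q)=\bar\kappa Nr_b+O(q)=p_bm+O(q).
\]
Both durations have variance $O(N)$. This is clear for the waits and for the triangle. In a corridor the visited nodes are independent, so the marks of nonadjacent steps are independent. Take $v=CN$, with $C$ so large that $v/m$ exceeds the errors $O(q)$, and $m_0=cN$. Lemma~\ref{lem:resonance} gives $\tau(L,\omega)\ge cNq^2=cN^{3/2}$.

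\smallskip\noindent\emph{Lazy PI is fast.} We couple two walks from arbitrary nodes, and first count only their true steps. With probability at least $1/2$, both reach $o_1$ within $CkN$ steps. Let $s$ be the number of steps used by the first walk minus the number used by the second.

Since $p$ and $k$ are coprime, there is $0\le i_1<k$ such that $i_1p/k$ is within $1/k$ of $s/N$ modulo $1$. By \eqref{eq:dioph}, there is then an integer $i_2$ with $|i_2|\le Ck$ and
\[
|s-i_1rN-i_2N|\le CN/k .
\]
Each walk now makes a number of tours from $o_1$, then a number of tours from $o_2$, and is back at $o_1$. These two numbers are independent and geometric with mean $k$. For any constant $C'$, such a law gives mass at least $c/k$ to each integer in $[1,C'k]$. So we can couple the walks so that, with probability at least $c$, all four numbers lie in $[k,Ck]$ and those of the second walk exceed those of the first by exactly $i_1$ and $i_2$.

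By Chebyshev's inequality, with conditional probability at least $1/2$ the two total step counts are then $\asymp kN$ and differ by
\[
O\bigl(N/k+k+\sqrt{kN}\bigr)=O\bigl(\sqrt{kN}\bigr).
\]
The time that a lazy walk needs for a given number of true steps is a sum of that many independent geometric variables. By the local central limit theorem, the two times can be coupled to be equal, and at most $CkN$, with probability at least $c$. The walks are then at $o_1$ together, each at a stopping time, and can continue together. Hence $\delta(((I+Q)/2)^t)\le1-c$ for some $t\le CkN$. Submultiplicativity gives $\tau(0,\frac12)\le CkN\le CN^{4/3}$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

For relaxation factors bounded away from $0$ and $1$, a fixed order can make D-Iteration quadratically slower than lazy Power Iteration, and no worse. A random order can still be polynomially slower. A random factor reduces the loss to a squared logarithm of the mixing time, with any prescribed constant probability, for every chain and every order.

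We do not know whether the logarithm in Theorem~\ref{thm:main}(ii) is necessary, and we have not optimized the constants. The proof uses the fact that all rounds are identical, so it does not cover schedulers that depend on the fluid, such as \texttt{DI-argmax} of \cite{HHM}.

\end{document}
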